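# Momentum Under Noise: Progress Bounds at Every Noise Level and a Convergence Rate for Unmodified Ano

Claude

*Autonomous unpublished manuscript*

## Abstract

The analysis behind the Ano optimizer finds that momentum does not increase Adam's progress along the true gradient. It does so through a Gaussian expansion at infinite noise, with the constants compared by simulation. We prove a non-asymptotic version for general symmetric noise, including noise with no mean. At every noise level, the progress of Adam and that of RMSprop both lie between $(3-2/\sqrt{\beta_2})M$ and $M$, where $M$ does not depend on the momentum. The factor is optimal up to $O((1-\beta_2)^2)$. For Gaussian noise, we prove that Ano makes strictly more progress than RMSprop at every noise level and every positive momentum, which answers an open question. We also prove the threefold high-noise gain previously estimated by simulation. We then turn these local bounds into a global guarantee. Under symmetric unimodal noise, Ano with fixed decay parameters and no accumulator cap has average squared gradient $O(K^{-1/2})$ on smooth nonconvex objectives, even when they drift. For Gaussian noise we identify its exact asymptotic tracking error, which is strictly larger than that of SGD once both learning rates are tuned.

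## 1 Introduction

An adaptive optimizer can use momentum linearly, as Adam does (Kingma & Ba, 2015), or only through its sign, as Ano does. The Ano paper (Anonymous, 2027), cited below as [AP], compares the two choices by the expected progress of one update along the true gradient.

Its central theorem [AP, Theorem 2.3] says that, as the Gaussian noise level $\sigma$ tends to infinity, Adam and RMSprop make progress $C_{\rm Adam}/\sigma+o(1/\sigma)$ and $C_{\rm RMS}/\sigma+o(1/\sigma)$. The theorem gives no bound at finite $\sigma$, and the closeness of the two constants is checked numerically. Two further questions are left open there. One is whether Ano's constant always exceeds $C_{\rm RMS}$. The other is whether the practical algorithm converges: the $\tilde O(K^{-1/4})$ guarantee in [AP, Theorem 6.1] needs a capped accumulator and momentum tending to one.

We strengthen the theorem and address both questions.

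**Contributions.**

- **We bound the effect of Adam's momentum at every noise level, for general symmetric noise.** At $\beta_2=0.999$, it changes progress by less than $0.11\%$. The bound is sharp to first order in $1-\beta_2$ (Section 2).
- **We prove Ano's advantage under Gaussian noise.** It beats RMSprop at every noise level, and at its defaults its high-noise progress is more than $3.06$ times Adam's (Section 3).
- **We prove an $O(K^{-1/2})$ rate for unmodified Ano under symmetric unimodal noise.** We give the exact constant for Gaussian noise, and show that bounded variance alone does not ensure convergence (Section 4).

## 2 How Much Progress Linear Momentum Can Buy

**Notation.** All methods act coordinatewise, so we consider one coordinate. Fix $\beta_1\in[0,1)$, $\beta_2\in(0,1)$ and $\varepsilon>0$, and set
$$m_k=\beta_1m_{k-1}+(1-\beta_1)g_k,\qquad v_k=\beta_2v_{k-1}+(1-\beta_2)g_k^2,\qquad \Phi(v)=\frac1{\sqrt v+\varepsilon}.$$
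A step is $-\eta u_k$, where
$$u_k^{\rm RMS}=g_k\Phi(v_k),\qquad u_k^{\rm Adam}=m_k\Phi(v_k),\qquad u_k^{\text{Ano-EMA}}=|g_k|\operatorname{sign}(m_k)\Phi(v_k).$$
A density is *symmetric unimodal* if it is even and nonincreasing on $[0,\infty)$.

**Assumption 2.1 (Symmetric local model).** The gradients are $g_k=\mu+\xi_k$, $k\in\mathbb Z$, with $\mu\ne0$. The $\xi_k$ are i.i.d. and symmetric about zero, and $\mathbb E|\xi_k|^\alpha<\infty$ for some $\alpha\in(0,1]$. For Adam, we require either $\beta_1^2<\beta_2$ or $\alpha=1$, so that its update is integrable.

**Definition 2.2 (Progress).** With the averages in their stationary regime, let
$$S^{\rm alg}(\mu)=\mathbb E[u_k^{\rm alg}]/\mu,\qquad M(\mu)=\mathbb E\,\Phi(v_k).$$
The first quantity is the signal-aligned progress of [AP]. The second does not depend on $\beta_1$. For $N(0,\sigma^2)$ noise, $C_{\rm alg}=\lim_{\sigma\to\infty}\sigma S^{\rm alg}$ denotes the constant of [AP].

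**Theorem 2.3 (Progress at every noise level).** *Under Assumption 2.1, let $S$ be either $S^{\rm Adam}(\mu)$ or $S^{\rm RMS}(\mu)$.*

*(a) For every such noise law,*
$$\Big(3-\frac2{\sqrt{\beta_2}}\Big)M(\mu)\le S\le M(\mu).$$

*(b) If the noise has a symmetric unimodal density, then $\beta_2M(\mu)\le S\le M(\mu)$. In particular,*
$$\beta_2\le S^{\rm Adam}/S^{\rm RMS}\le1/\beta_2 .$$

*(c) If the noise is $N(0,\sigma^2)$ and $\beta_2>1/2$, then*
$$\frac{\beta_2}{\sqrt{\mu^2+\sigma^2}+\varepsilon}\le S\le\frac1{\sqrt{(2\beta_2-1)(\mu^2+\sigma^2)}+\varepsilon}.$$

**Why the momentum drops out.** The proof (Appendix B.1) bounds the contribution of each past gradient separately, by comparing $v_k$ with the accumulator from which that gradient has been deleted. The bound is the same at every lag. It therefore survives any integrable convex combination of past gradients.

**Sharpness.** Take $\xi_k=\pm\sigma$ and let $\sigma\to\infty$. A first-order expansion in $\mu/\sigma$ gives
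$$\frac{S^{\rm RMS}}M\to\beta_2,\qquad \frac{S^{\rm Adam}}M\to1-\frac{(1-\beta_1)(1-\beta_2)}{1-\beta_1\beta_2}.$$
The second limit tends to $1$ as $\beta_1\to1$, so the upper bound in (a) is optimal. The lower factor cannot exceed $\beta_2$, and it differs from $\beta_2$ by $(\tfrac34+o(1))(1-\beta_2)^2$.

## 3 What the Sign of the Momentum Adds

Define
$$\kappa(\beta)=\frac2\pi\left(\beta\sqrt{\frac{1+\beta}{1-\beta}}+\arccos\beta\right).$$

**Theorem 3.1 (Ano's advantage).** *Let the noise be $N(0,\sigma^2)$ and let $\beta_1,\beta_2\in(0,1)$.*

*(a) For all $\mu\ne0$ and $\sigma>0$, $S^{\text{Ano-EMA}}(\mu)>S^{\rm RMS}(\mu)$. Moreover $C_{\text{Ano-EMA}}>C_{\rm RMS}$.*

*(b) $C_{\text{Ano-EMA}}\ge\kappa(\beta_1)/\sqrt{3-2\beta_2}$.*

Part (a) settles the question stated in [AP, Lemma B.5]. At the defaults $(\beta_1,\beta_2)=(0.92,0.99)$, part (b) gives $C_{\text{Ano-EMA}}>3.094$, and Theorem 2.3(c) gives $C_{\rm Adam}<1.011$. The ratio exceeds $3.06$.

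**Comparison with the simulated values.** Our lower bound is about $4\%$ above the Monte Carlo value $2.969$ in [AP, Table 5]. We attribute the gap to simulation error. In the limit $\beta_2\to1$, formula (26) of [AP] evaluates to $\kappa(\beta_1)$, and $\kappa(0.92)\approx3.126$, while the table reports $2.983$ at $\beta_2=0.999$.

## 4 Stationarity Guarantee

We now let the iterate move. The method is Algorithm 1 of [AP] without weight decay. Starting from $m_0=v_0=0$, it uses the momentum above and
$$v_k=\beta_2v_{k-1}-(1-\beta_2)\operatorname{sign}(v_{k-1}-g_k^2)\,g_k^2,\qquad \hat v_k=\frac{v_k}{1-\beta_2^k},$$
$$x_{k+1}=x_k-\eta u_k,\qquad u_k=|g_k|\operatorname{sign}(m_k)\Phi(\hat v_k).$$
The parameters $\beta_1\in(0,1)$, $\beta_2\in(1/2,1)$ and $\varepsilon>0$ are arbitrary and do not depend on the horizon $K$.

**Assumption 4.1 (Objective, drift and noise).**

1. The objective at time $k$ is $f_k(x)=f(x-\theta_k)$, where $f:\mathbb R^d\to\mathbb R$ is $L$-smooth with infimum $f^\star>-\infty$. Write $z_k=x_k-\theta_k$ and $h_k=\nabla f_k(x_k)$. The point $z_1$ is fixed, and $\Delta=f(z_1)-f^\star$.
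2. The target follows $\theta_{k+1}=\theta_k+\zeta_k/\sqrt K$. The $\zeta_k$ have a fixed bounded centered law with $\mathbb E\|\zeta_k\|^2=q$, and each is independent of the past and of $g_k$. A fixed objective is the case $q=0$.
3. Given the past, $g_{k,i}-h_{k,i}$ has a symmetric unimodal density $p_i(\cdot\mid z_k)$. For some $\rho>0$ and $\alpha\in(0,1]$, and all $i,z,z'$,
$$p_i(\cdot\mid z)\le\rho,\qquad \int|y|^\alpha p_i(y\mid z)\,dy\le\rho,\qquad \|p_i(\cdot\mid z)-p_i(\cdot\mid z')\|_{L^1}\le\rho\|z-z'\|.$$

Gradients may be unbounded, noise coordinates may be dependent, and Cauchy noise is allowed.

**Theorem 4.2 (Unmodified Ano).** *Under Assumption 4.1, let $\eta=\eta_0/\sqrt K$ with any $\eta_0>0$. There is a constant $C$, independent of $K$, such that*
$$\frac1K\sum_{k=1}^K\mathbb E\|\nabla f_k(x_k)\|^2\le\frac C{\sqrt K}.$$

For Gaussian noise, Ano has a stationary regime $(u_k^\circ)$ in the local model (Lemma C.3). Let $S(\mu)=\mathbb E[u_0^\circ]/\mu$ be its progress. This function is bounded, is at least $S^{\text{Ano-EMA}}$, and extends continuously to $S(0)>0$. Let $\Gamma=\sum_{l\in\mathbb Z}\mathbb E[u_0^\circ u_l^\circ]$ be the long-run variance of the update at $\mu=0$.

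**Theorem 4.3 (Exact constant).** *If in addition every $p_i(\cdot\mid z)$ is the $N(0,\sigma^2)$ density, then*
$$\limsup_{K\to\infty}\frac1{\sqrt K}\sum_{k=1}^K\sum_{i=1}^d\mathbb E\big[h_{k,i}^2S(h_{k,i})\big]\le\frac{\Delta+Lq/2}{\eta_0}+\frac{Ld\,\Gamma\eta_0}2 .$$
*For $f(z)=L\|z\|^2/2$, the limit exists and equality holds.*

Since $S$ is bounded, the order $K^{-1/2}$ in Theorem 4.2 is attained.

**Corollary 4.4 (Tracking).** *Under the same conditions, let $f(z)=L\|z\|^2/2$, $z_1=0$ and $q>0$. Then*
$$\lim_{K\to\infty}\frac1{\sqrt K}\sum_{k=1}^K\mathbb E\|h_k\|^2=\frac L{2S(0)}\Big(\frac q{\eta_0}+d\,\Gamma\eta_0\Big).$$
*The minimum over $\eta_0$ is $L\sqrt{qd\,\Gamma}/S(0)$. It is strictly larger than $L\sigma\sqrt{qd}$, the corresponding minimum for SGD.*

The reason is the inequality $\Gamma>\sigma^2S(0)^2$ (Lemma C.4). Progress of $3/\sigma$ per step forces a long-run variance above $9$.

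Some restriction on the shape of the noise is necessary in Theorem 4.2.

**Proposition 4.5 (Bounded variance is not enough).** *For all $\beta_1,\beta_2,\varepsilon$ as above, there are a smooth convex $f\ge0$ on $\mathbb R$ and bounded centered i.i.d. noise such that Ano satisfies $\liminf_K\frac1K\sum_{k\le K}\mathbb Ef'(x_k)^2>0$ whenever $\eta K\to\infty$.*

| Question | [AP] | This paper |
|---|---|---|
| Adam versus RMSprop | Gaussian, $\sigma\to\infty$; ratio numerical | symmetric noise, every level; ratio bounded |
| Ano-EMA above RMSprop | numerical | proved at every Gaussian noise level |
| Threefold gain | numerical | proved |
| Algorithm in the guarantee | capped, $\beta_1\to1$ | uncapped, fixed $\beta_1$ |
| Noise in the guarantee | bounded variance | Assumption 4.1 |
| Average squared gradient | $\tilde O(K^{-1/4})$ | $O(K^{-1/2})$ |

Table 1: Scope of the results.

## 5 Related Work

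**Adaptive optimizers.** Adam's mean stationary update is the Adam vector field of Dereich & Jentzen (2024), who give a perturbative approximation to it. Dereich et al. (2025) show, for quadratics with two-point data, that Adam converges to the minimizer exactly when the data are symmetric. Kim (2026) bounds Adam's positive update under a skewed two-point law. Theorem 2.3 adds a two-sided multiplicative comparison that is uniform over symmetric laws. Proposition 4.5 adapts the rare-gradient construction of Reddi et al. (2018).

**Sign-based optimizers.** The Ano update appears in Kegreisz (2025), with an $\tilde O(K^{-1/4})$ bound under bounded gradients and scheduled momentum. Symmetric unimodal noise was used for signSGD by Bernstein et al. (2019), and symmetric noise for memoryless nonlinear SGD by Armacki et al. (2024). Jiang et al. (2025) analyze sign momentum without symmetry, using horizon-dependent momentum. Conditioning on gradient magnitudes and coupling the signs monotonically comes from [AP, Corollary B.6]. Our proof of Theorem 3.1(a) adds an exponential tilt matched to the momentum weights.

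**Optimization in non-stationary settings.** Freezing a slowly moving iterate, and describing tracking through a mean field and a long-run variance, are classical ideas (Benveniste et al., 1990). So are information bounds for nonlinear stochastic approximation (Polyak & Tsypkin, 1979). Sahu et al. (2026) and Zheng et al. (2026) give tracking bounds for Adam. Our analysis handles a discontinuous update and a discontinuous accumulator, and assumes only a Lipschitz gradient.

## 6 Limitations

**The convergence assumptions differ from those of [AP].** Theorem 4.2 permits heavier tails than [AP, Theorem 6.1] but restricts the shape of the noise, so neither result contains the other. Its learning rate uses the horizon. Its constant is not optimized, and Theorem 4.3 is asymptotic in $K$ at fixed dimension.

**The comparisons involving Ano are Gaussian.** We do not claim Theorem 3.1 for all symmetric laws. Corollary 4.4 concerns slow random drift on an isotropic quadratic, and does not contradict the reinforcement learning experiments of [AP].

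## 7 Conclusion

Under symmetric noise of any size, linear momentum changes progress by a relative amount of at most about $1-\beta_2$. Taking the sign of the momentum escapes this bound, and the resulting algorithm converges without a cap under symmetric unimodal noise. In Gaussian tracking, its extra progress is outweighed by extra long-run variance.

## References

Anonymous. Ano: Adaptive optimization for tracking under noise and drift. Under review at ICLR, 2027.

A. Armacki, S. Yu, D. Bajovic, D. Jakovetic, and S. Kar. Large deviation upper bounds and improved MSE rates of nonlinear SGD: Heavy-tailed noise and power of symmetry. arXiv:2410.15637, 2024.

A. Benveniste, M. Métivier, and P. Priouret. *Adaptive Algorithms and Stochastic Approximations*. Springer, 1990.

J. Bernstein, J. Zhao, K. Azizzadenesheli, and A. Anandkumar. signSGD with majority vote is communication efficient and fault tolerant. *ICLR*, 2019.

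S. Dereich and A. Jentzen. Convergence rates for the Adam optimizer. arXiv:2407.21078, 2024.

S. Dereich, T. Do, A. Jentzen, and P. von Wurstemberger. Adam symmetry theorem: characterization of the convergence of the stochastic Adam optimizer. arXiv:2511.06675, 2025.

M. Hairer and J. C. Mattingly. Yet another look at Harris' ergodic theorem for Markov chains. *Seminar on Stochastic Analysis, Random Fields and Applications VI*, 2011.

W. Jiang, D. Yu, S. Yang, W. Yang, Z. Li, and L. Zhang. Better convergence guarantees for sign-based momentum methods. arXiv:2507.12091, 2025.

A. Kegreisz. Ano: Faster is better in noisy landscapes. arXiv:2508.18258, 2025.

J. Kim. Second-moment memory in coordinatewise Adam. arXiv:2608.15824, 2026.

D. P. Kingma and J. Ba. Adam: A method for stochastic optimization. *ICLR*, 2015.

B. T. Polyak and Ya. Z. Tsypkin. Adaptive estimation algorithms: convergence, optimality, stability. *Automation and Remote Control*, 1979.

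S. J. Reddi, S. Kale, and S. Kumar. On the convergence of Adam and beyond. *ICLR*, 2018.

S. Sahu, A. Sarkar, C. J. Hogan, and M. T. Wells. Adapt or forget: Provable tradeoffs between Adam and SGD in nonstationary optimization. arXiv:2605.04269, 2026.

X. Zheng, Y. Jin, and L. Guo. Analysis of Adam algorithms for stochastic dynamic systems. arXiv:2606.28879, 2026.

## A Appendix Roadmap

Appendix B proves Theorems 2.3 and 3.1. Appendix C studies Ano on i.i.d. gradients, transfers those estimates to blocks of the true trajectory, and proves the results of Section 4.

## B Mechanistic Proofs

**Notation.** By symmetry we take $\mu>0$. We index time backwards, so $g_0$ is the current gradient and
$$m=\sum_{j\ge0}a_jg_j,\qquad v=\sum_{j\ge0}c_jg_j^2,\qquad a_j=(1-\beta_1)\beta_1^j,\qquad c_j=(1-\beta_2)\beta_2^j .$$
Both series converge almost surely by the moment assumption. Let $w_j=v-c_jg_j^2$, which is independent of $g_j$ and almost surely positive.

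### B.1 Linear Momentum: Proof of Theorem 2.3

**Lemma B.1 (Deleting one gradient).** *For each $j$ there is a variable $\tilde v$, with the same law as $v$, such that $w_j\ge\beta_2\tilde v$.*

*Proof.* Take $\tilde v=\sum_{l<j}c_lg_l^2+\sum_{l>j}c_{l-1}g_l^2$. ∎

**Lemma B.2 (Two-point inequality).** *Let $w,c>0$, $r\ge0$ and $\Phi_\pm=\Phi(w+c(\mu\pm r)^2)$. Then*
$$0\le\frac r2(\Phi_--\Phi_+)\le2\mu\Big(\Phi(w)-\frac{\Phi_++\Phi_-}2\Big).$$

*Proof.* The first inequality holds because $\Phi$ decreases. The function $\Phi$ is completely monotone, as the composition of $y\mapsto1/(y+\varepsilon)$ with the Bernstein function $\sqrt v$. By Bernstein's theorem it is a positive mixture of the functions $e^{-\lambda v}$. The claim is linear in $\Phi$, so it suffices to check it for these.

Put $x=2\lambda c\mu r$ and $y=\lambda c(\mu^2+r^2)\ge x$. The claim becomes $(r/\mu)\sinh x\le2(e^y-\cosh x)$. Since $\sinh(x)/x$ increases,
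$$\frac r\mu\sinh x=2\lambda cr^2\,\frac{\sinh x}x\le2\sinh y=2(e^y-\cosh y)\le2(e^y-\cosh x).\qquad∎$$

**Lemma B.3 (Unimodal noise).** *Let $\psi$ be bounded, odd, increasing, $C^1$, and concave on $[0,\infty)$. If $\xi$ has a symmetric unimodal density, then $\mathbb E\psi(\mu+\xi)\ge\mu\,\mathbb E\psi'(\mu+\xi)$.*

*Proof.* Such a density is a mixture of uniform densities on intervals $[-R,R]$. With $a=\mu+R$ and $b=\mu-R$, it is enough to show $\int_b^a\psi\ge\mu(\psi(a)-\psi(b))$.

If $b\le0$, oddness and concavity give
$$\int_b^a\psi=\int_{|b|}^a\psi\ge\frac{a-|b|}2\big(\psi(a)+\psi(|b|)\big)=\mu\big(\psi(a)-\psi(b)\big).$$
If $b>0$, concavity gives $\int_b^a\psi\ge R(\psi(a)+\psi(b))$. This exceeds the target by $a\psi(b)-b\psi(a)$, which is nonnegative because $\psi(y)/y$ is nonincreasing. ∎

*Proof of Theorem 2.3.* Let $\phi_j=\mathbb E[g_j\Phi(v)]$. Then $\mu S^{\rm RMS}=\phi_0$ and $\mu S^{\rm Adam}=\sum_ja_j\phi_j$. The interchange is justified by $|g_j|\Phi(v)\le\min\{c_j^{-1/2},|g_j|/\varepsilon\}$. It therefore suffices to bound each $\phi_j/\mu$.

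*(a)* We have $\mu M-\phi_j=-\mathbb E[\xi_j\Phi(v)]$. Condition on $w_j$ and $|\xi_j|$, and apply Lemma B.2:
$$0\le\mu M-\phi_j\le2\mu\big(\mathbb E\Phi(w_j)-M\big).$$
By Lemma B.1, $\mathbb E\Phi(w_j)\le\mathbb E\Phi(\beta_2\tilde v)\le M/\sqrt{\beta_2}$. This proves (a).

*(b)* Fix $w_j$ and let $\psi(g)=g\,\Phi(w_j+c_jg^2)$. With $N=(w_j+c_jg^2)^{1/2}$,
$$\psi'(g)=\frac{w_j/N+\varepsilon}{(N+\varepsilon)^2}.$$
This is positive and decreasing in $|g|$, so Lemma B.3 applies. Writing $\chi(v)=v^{-1/2}\Phi(v)^2$, we obtain
$$\phi_j/\mu\ge\mathbb E\big[w_j\chi(v)+\varepsilon\Phi(v)^2\big]\ge\beta_2\,\mathbb E[\tilde v\chi(v)]+\varepsilon\,\mathbb E\Phi(v)^2 .$$
Since $\chi$ decreases and $\tilde v$ has the law of $v$, the rearrangement inequality gives $\mathbb E[\tilde v\chi(v)]\ge\mathbb E[v\chi(v)]$. Hence $\phi_j/\mu\ge\beta_2\mathbb E[(\sqrt v+\varepsilon)\Phi(v)^2]=\beta_2M$.

*(c)* Let $\nu^2=\mu^2+\sigma^2$. Convexity gives $M\ge\Phi(\nu^2)$, and (b) yields the lower bound. For the upper bound, $e^{-x}\le(1+2x)^{-1/2}$ gives
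$$\mathbb Ee^{-sg_0^2}=(1+2s\sigma^2)^{-1/2}\exp\Big(-\frac{s\mu^2}{1+2s\sigma^2}\Big)\le(1+2s\nu^2)^{-1/2}.$$
By concavity, $\log(1+c_jx)\ge(c_j/c_0)\log(1+c_0x)$. Thus $\mathbb Ee^{-sv}\le(1+2sc_0\nu^2)^{-1/(2c_0)}$. Integrating over $s>0$ gives $\mathbb E[1/v]\le1/((2\beta_2-1)\nu^2)$. Finally, $\Phi(v)$ is an increasing concave function of $1/v$, so Jensen's inequality gives $M\le\Phi((2\beta_2-1)\nu^2)$. ∎

### B.2 Sign Momentum: Proof of Theorem 3.1

Write $g_j=r_js_j$ with $r_j=|g_j|$. If the noise has a symmetric unimodal density $p$, then given $r=(r_j)$ the signs are independent, with means
$$\vartheta(r_j)=\frac{p(r_j-\mu)-p(r_j+\mu)}{p(r_j-\mu)+p(r_j+\mu)}\ge0 .$$
The function $\operatorname{sign}(m)$ is nondecreasing in every $s_j$. Lowering any of these means can therefore only lower its expectation. Lowering all of them to zero gives
$$\mathbb E[\operatorname{sign}(m)\mid r]\ge0.\tag{1}$$

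Now take Gaussian noise and divide all gradients by $\sigma$. Then $g_j=t+\xi_j$ with $t=\mu/\sigma$ and standard normal $\xi_j$, and $\varepsilon$ becomes $\varepsilon/\sigma$. In these units, $\sigma S=\mathbb E[u]/t$ and $\vartheta(r)=\tanh(tr)$. Write $\beta=\beta_1$.

*Proof of (a).* Let $X=\sum_j\beta^jr_js_j$, which has the sign of $m$. Lower the mean of $s_j$ to $\tanh(t\beta^jr_j)$, which leaves the law of $s_0$ unchanged. The new law has density $e^{tX}/\prod_j\cosh(t\beta^jr_j)$ with respect to fair signs. The fair law is invariant under $s\mapsto-s$, so
$$\mathbb E[\operatorname{sign}(m)-s_0\mid r]\ge\frac{\mathbb E_{\rm fair}\big[(\operatorname{sign}X-s_0)\sinh(tX)\big]}{\prod_j\cosh(t\beta^jr_j)}.\tag{2}$$
The integrand is nonnegative. If $\beta r_1>r_0$, it is positive with fair probability at least $1/4$. Multiplying (2) by $r_0\Phi(v)$ and taking expectations proves the first claim.

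For the second, also divide by $t$ and let $\sigma\to\infty$, with $r_j=|t+\xi_j|$. Fatou's lemma gives
$$C_{\text{Ano-EMA}}-C_{\rm RMS}\ge\mathbb E\big[r_0v^{-1/2}(|X|-s_0X)\big]_{t=0}>0.\qquad∎$$

*Proof of (b).* Let $\varphi=|g_0|\operatorname{sign}(m)$ and $J(t)=\mathbb E\varphi$. By (2), $J>0$ and $\mathbb E[\varphi\mid r]/J$ is a probability density. Since $v$ depends only on $r$, Jensen's inequality gives
$$\mathbb E[\varphi\Phi(v)]\ge J\,\Phi\big(\mathbb E[\varphi v]/J\big).\tag{3}$$

To bound $\mathbb E[\varphi v]$, put $\omega^2=\beta^2/(1-\beta^2)$ and let $n_\omega$ be the $N(0,\omega^2)$ density. Define
$$I(a,b)=\mathbb E\big[|a+\xi|\operatorname{sign}(a+\xi+b+\omega\xi')\big],$$
with $\xi,\xi'$ independent standard normals. Then $J(t)=I(a,b)$ at $a=t$, $b=\beta t/(1-\beta)$. Differentiation in the mean of $g_j$ is $\partial_0=\partial_a$ for $j=0$, and $\partial_j=\beta^j\partial_b$ for $j\ge1$. Gaussian integration by parts gives
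$$\mathbb E[\varphi g_j^2]=(1+t^2)J+e_j,\qquad e_j:=2t\,\partial_jI+\partial_j^2I .$$

We claim that $e_j\ge0$ for $j\ge1$. We have
$$\partial_bI=2\int|g|\,n_1(g-a)n_\omega(g+b)\,dg,\qquad \partial_b^2I=-\frac2{\omega^2}\int|g|(g+b)\,n_1(g-a)n_\omega(g+b)\,dg .$$
The product of the two densities is proportional to a Gaussian density centered at $-\beta t$. Its integral against $g|g|$ is therefore negative, and
$$\partial_b^2I\ge-\frac b{\omega^2}\partial_bI=-\frac{(1+\beta)t}\beta\,\partial_bI .$$
Hence $e_j\ge t\beta^j\big(2-(1+\beta)\beta^{j-1}\big)\partial_bI\ge0$, as claimed.

Since $\varphi$ is positively homogeneous of degree one, the heat equation and Euler's identity give
$$(\partial_a^2+\omega^2\partial_b^2)I=I-a\,\partial_aI-b\,\partial_bI=J-tJ'.$$
Thus $\sum_je_j=J+tJ'$. Using $c_j\le c_0$ and the claim,
$$\mathbb E[\varphi v]\le(1+t^2)J+c_0(J+tJ').\tag{4}$$

Finally, $J(0)=0$ and $\partial_bI(0,0)=\frac2\pi\beta\sqrt{1-\beta^2}$. The Gaussian sign-correlation formula gives
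$$J'(0)=\mathbb E[\operatorname{sign}\xi\,\operatorname{sign}(\xi+\omega\xi')]+\frac{\partial_bI(0,0)}{1-\beta}=\frac2\pi\arccos\beta+\frac{\partial_bI(0,0)}{1-\beta}=\kappa(\beta).$$
As $t\to0$, (4) gives $\mathbb E[\varphi v]/J\le1+2c_0+o(1)$. Divide (3) by $t$ and let $\sigma\to\infty$. ∎

## C Stationarity Proof

Constants $c,C>0$ and $\gamma\in(0,1)$ may change from line to line. They depend on the fixed problem and algorithm parameters, but never on $K$.

Ano's accumulator depends only on gradient magnitudes. Checking the cases of its recursion gives
$$\min\{1-\beta_2,\,2\beta_2-1\}\,g_k^2\le v_k\le\beta_2v_{k-1}+(1-\beta_2)g_k^2,$$
as in [AP, Lemmas B.10–B.11]. Hence $|u_{k,i}|\le U:=\min\{1-\beta_2,2\beta_2-1\}^{-1/2}$.

### C.1 Frozen Gradient Streams

In this subsection the gradients are i.i.d. scalars $\mu+\xi_j$. The noise has a symmetric unimodal density bounded by $\rho$, and $\mathbb E|\xi_j|^\alpha\le\rho$. Constants are uniform over such laws.

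**Lemma C.1 (Progress lower bound).** *For all $\mu\neq0$, $S^{\text{Ano-EMA}}(\mu)\ge c/(1+|\mu|)$.*

*Proof.* Use the notation of Appendix B, with $\mu>0$. Let $\ell$ be a median of $|g_0|$. Symmetry and unimodality give $\ell\ge\mu$, and the density bound gives $\ell\ge1/(4\rho)$.

Let $\bar\beta=\max\{\beta_1,\sqrt{\beta_2}\}$. Then $\mathbb E(\sum_{j>n}\bar\beta^jr_j)^\alpha\le C\bar\beta^{n\alpha}\ell^\alpha$. So there is a fixed $n$, independent of $\mu$, for which the event
$$G=\{r_1,\dots,r_n\le\ell\}\cap\Big\{\sum_{j>n}\bar\beta^jr_j<(1-\beta_1)\ell\Big\}$$
has probability at least $2^{-n-1}$.

Put $X'=\sum_{j\ge1}\beta_1^jr_js_j$. Making all signs except $s_0$ fair gives
$$\mathbb E[\operatorname{sign}(m)\mid r]\ge\vartheta(r_0)\,\mathbb P_{\rm fair}(|X'|<r_0).$$
On $G$, choosing each of $s_1,\dots,s_n$ opposite to the running sum keeps that sum in $[-\beta_1\ell,\beta_1\ell]$. Thus $\mathbb P_{\rm fair}(|X'|<\ell)\ge2^{-n}$. On $G\cap\{r_0\ge\ell\}$ we also have $v\le r_0^2+2\ell^2$, so $r_0\Phi(v)\ge c$. Since $G$ is independent of $r_0$,
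$$\mu S^{\text{Ano-EMA}}\ge c\,\mathbb E\big[\vartheta(r_0)\mathbf 1_{r_0\ge\ell}\big]=c\,\mathbb P(\ell-\mu<\xi<\ell+\mu).$$

We have $\mathbb P(\xi>\ell-\mu)=\mathbb P(g_0>\ell)\ge1/4$. With $R_1=(8\rho)^{1/\alpha}$, Markov's inequality leaves mass at least $1/8$ in $(\ell-\mu,\ell-\mu+R_1)$. The density is nonincreasing there, so the probability in the last display is at least $\frac18\min\{1,2\mu/R_1\}$. ∎

Time now runs forwards. A *frozen run* is Ano applied to $g_1,g_2,\dots$ from any state $m_0\in\mathbb R$, $v_0\ge0$, with any starting value of the bias-correction clock. Let $Z=1+|\mu|+|m_0|+v_0$. We use $\min\{1,y\}\le y^\alpha$ repeatedly.

**Lemma C.2 (Mean and correlations).** *In a frozen run:*

*(a) If $\mu\ne0$, then $\operatorname{sign}(\mu)\,\mathbb Eu_j\ge|\mu|S^{\text{Ano-EMA}}(\mu)-CZ\gamma^j$.*

*(b) If $\mu=0$ and $l>j$, then*
$$\big|\mathbb E[u_l\mid g_1,\dots,g_j]\big|\le C\min\{1,\beta_1^{l-j}|m_j|\},\qquad |\mathbb E[u_ju_l]|\le C\gamma^{l-j}(1+Z\gamma^j).$$

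*Proof.* (a) Take $\mu>0$. Extend the stream to $j\le0$, and let $m_j^\circ$ and $v_j^{\rm E}$ be its stationary exponential averages. Then $m_j-m_j^\circ=\beta_1^j(m_0-m_0^\circ)$. Given the earlier gradients, $m_j^\circ$ has density at most $\rho/(1-\beta_1)$. Therefore
$$\mathbb P(\operatorname{sign}m_j\ne\operatorname{sign}m_j^\circ)\le\mathbb E\min\{1,C\beta_1^j|m_0-m_0^\circ|\}\le CZ\gamma^j.\tag{5}$$
Also $\hat v_j\le\bar v_j:=(v_j^{\rm E}+\beta_2^jv_0)/(1-\beta_2^j)$, and both sides depend only on magnitudes. By (1) and (5),
$$\mathbb Eu_j\ge\mathbb E\big[|g_j|\operatorname{sign}(m_j^\circ)\Phi(\bar v_j)\big]-CZ\gamma^j .$$
It remains to replace $\bar v_j$ by $v_j^{\rm E}$. The error satisfies
$$0\le|g_j|\big(\Phi(v_j^{\rm E})-\Phi(\bar v_j)\big)\le U\min\Big\{1,C\beta_2^{j/2}\sqrt{v_0+v_j^{\rm E}}\Big\},$$
and its expectation is at most $CZ\gamma^j$.

(b) Write $m_l=\beta_1^{l-j}m_j+\tilde m$. Negating $g_{j+1},\dots,g_l$ negates $\tilde m$ and preserves $|g_l|\Phi(\hat v_l)$. Hence $|g_l|\operatorname{sign}(\tilde m)\Phi(\hat v_l)$ has conditional mean zero. It differs from $u_l$ only if $|\tilde m|\le\beta_1^{l-j}|m_j|$, and $\tilde m$ has density at most $\rho/(1-\beta_1)$. This proves the first bound. The second follows from $\mathbb E|m_j|^\alpha\le C(1+Z\gamma^j)$. ∎

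**Lemma C.3 (Gaussian stationary regime).** *For $N(0,\sigma^2)$ noise, Ano without bias correction has a stationary regime $(u_j^\circ)$, unique in law. Fix $R\ge1$. For $|\mu|\le R$ and $T\ge1$, a frozen run can be coupled to it so that*
$$\mathbb E|u_j-u_j^\circ|\le C_RZ\gamma_R^T\qquad(j\ge T),\tag{6}$$
*where $\gamma_R<1$. The function $D(\mu)=\mathbb Eu_0^\circ$ is $C^1$. If $D_n(\mu)=\mathbb Eu_n$ for the run started from zero, then $D_n'(0)\to D'(0)$.*

*Proof.* We use Harris' theorem in the following form (Hairer & Mattingly, 2011). Suppose a Markov kernel $P$ and a function $V\ge0$ satisfy $PV\le\beta V+A$ with $\beta<1$. Suppose also that $P(x,\cdot)\ge a\nu$ on $\{V\le V_0\}$, for some $a>0$, probability measure $\nu$ and $V_0>2A/(1-\beta)$. Then there is a unique invariant law $\pi$, and $\|P^n(x,\cdot)-\pi\|_{\rm TV}\le C(1+V(x))\gamma^n$, with constants depending only on $\beta,A,a,V_0$.

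The accumulator is a Markov chain. The first condition holds with $V(v)=v$, $\beta=\beta_2$ and $A=R^2+\sigma^2$. From $v\le V_0$, each $y\in(V_0+1,V_0+2)$ is reached by the gradient $g=\sqrt{(y-\beta_2v)/(1-\beta_2)}$, which satisfies $g^2>v$. These gradients lie in a compact subset of $(0,\infty)$. The transition density on that interval is thus bounded below, uniformly in $v\le V_0$ and $|\mu|\le R$. This is the second condition.

Couple the two accumulators maximally at time $\lfloor T/2\rfloor$, and feed both runs the same fresh gradients afterwards. The momentum signs are compared as in (5), and bias correction changes $u_j$ by at most $C\beta_2^j$. This proves (6).

Differentiating the Gaussian likelihood twice gives $|D_n''|\le2Un/\sigma^2$. By (6), $|D_{n+1}-D_n|\le C_R\gamma_R^n$ on $[-R,R]$. Apply the interpolation bound $\|\phi'\|_\infty\le2\|\phi\|_\infty/\delta+\delta\|\phi''\|_\infty$ with $\delta=\gamma_R^{n/2}$. It gives $|D_{n+1}'-D_n'|\le C_Rn\gamma_R^{n/2}$, so $D_n'$ converges uniformly on $[-R,R]$. ∎

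Symmetry gives $D(0)=0$, and $|D|\le U$. Hence $S(\mu)=D(\mu)/\mu$ is bounded and continuous, with $S(0)=D'(0)$. Lemmas C.1 and C.2(a) give $S\ge S^{\text{Ano-EMA}}$ and $S(0)>0$.

The proof of Lemma C.2(b) also applies to $u^\circ$, so the terms of the series defining $\Gamma$ decay geometrically. With (6), this gives, for Gaussian noise and $\mu=0$,
$$\mathbb E\Big(\sum_{j=T+1}^{T+B}u_j\Big)^2=\Gamma B+O(1+B^2Z\gamma^T).\tag{7}$$

**Lemma C.4 (Strict information inequality).** *For $N(0,\sigma^2)$ noise, $\Gamma>\sigma^2S(0)^2$.*

*Proof.* Start from zero with $\mu=0$. Let $Y_n=\sum_{l\le n}u_l$ and $\pi_j=\mathbb E[Y_n\mid g_j]$. The $\pi_j$ are independent and centered, so $\sum_{j\le n}\mathbb E\pi_j^2\le\mathbb EY_n^2$. Discarding the first $\lceil n^{1/4}\rceil$ terms and using (7) shows that $\mathbb EY_n^2/n\to\Gamma$.

Differentiating the likelihood once gives
$$\frac1n\sum_{j\le n}\mathbb E[\pi_jg_j]=\frac{\sigma^2}n\sum_{l\le n}D_l'(0)\longrightarrow\sigma^2S(0).$$
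Lemma C.2(b) and $\min\{1,y\}\le\sqrt y$ give $|\pi_j|\le C(1+|g_j|^{1/2})$, uniformly in $j$ and $n$. Since $S(0)>0$ and $g_j$ is unbounded, $\mathbb E(\pi_j-S(0)g_j)^2\ge\delta$ for a fixed $\delta>0$. Expand the square, average over $j$, and let $n\to\infty$. We obtain $\Gamma-\sigma^2S(0)^2\ge\delta$. ∎

### C.2 Descent Over a Block

Return to Assumption 4.1, and write
$$F=f-f^\star,\qquad H(h)=\sum_i\frac{h_i^2}{1+|h_i|}.$$
For Gaussian noise, also write $\Psi(h)=\sum_ih_iD(h_i)$. Smoothness gives $\|\nabla f\|^2\le2LF$. Every step satisfies $\|z_{k+1}-z_k\|\le C\eta$, so $\|h_k\|\le C\sqrt K$ and $F(z_k)\le CK$ throughout the run. We may assume that $K$ is large.

Choose $T=\lceil K^{1/50}\rceil$ and $B=\lceil K^{1/20}\rceil$. Then $T^2=o(B)$ and $\eta B^5=o(1)$. Let $N=\lfloor(K-T)/B\rfloor$ and $s_b=bB+T+1$. For $0\le b<N$, block $b$ consists of the steps $s_b,\dots,s_{b+1}-1$.

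We condition $T$ steps before the block starts. Let $\mathbb E_b$ be expectation given the first $bB$ steps, and set
$$\bar h_b=h_{bB+1},\qquad \bar F_b=F(z_{bB+1}),\qquad \delta_b=F(z_{s_{b+1}})-F(z_{s_b}).$$

Call the state after $bB$ steps *good* if all coordinates of $|m|$ and $v$ are at most $K^A$. With probability $1-O(K^{-10})$, all noise coordinates in the run are at most $K^{11/\alpha}$ in absolute value. For a large fixed $A$, all states are then good. By the deterministic bounds above, bad states contribute $o(1)$ to every sum below.

**Lemma C.5 (Block descent).** *From a good state,*
$$\mathbb E_b\delta_b\le-c\eta BH(\bar h_b)+C\eta^2B.\tag{8}$$
*For Gaussian noise and each fixed $R\ge1$,*
$$\mathbb E_b\delta_b\le-\eta B\Psi(\bar h_b)+\frac L2\eta^2B\Big(d\,\Gamma+\frac q{\eta_0^2}\Big)+\mathcal R_b,\tag{9}$$
*where $|\mathcal R_b|\le o(\eta B)(\eta+\|\bar h_b\|^2)+2U\eta B\|\bar h_b\|^2/R$, uniformly over good states. For $f(z)=L\|z\|^2/2$, (9) holds with equality.*

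*Proof.* Write $h=\bar h_b$ and $z_{s_{b+1}}-z_{s_b}=-\eta W$. Here $W$ is the sum of $u_k+\zeta_k/\eta_0$ over the block, so $\|W\|\le CB$. We have $\|h_{s_b}-h\|\le C\eta T$ and $T\|W\|\le(T/\sqrt B)(B+\|W\|^2)$. Smoothness therefore gives
$$\delta_b\le-\eta\langle h,W\rangle+\frac L2\eta^2\|W\|^2+o(\eta^2)(B+\|W\|^2),\tag{10}$$
with equality for the quadratic.

Fix a coordinate $i$. Shifting a unimodal density bounded by $\rho$ through a distance $y$ moves it by at most $\rho|y|$ in total variation. During the next $T+B$ steps, the conditional law of $g_{k,i}$ is therefore within $C\eta B$ of the law with center $h_i$ and noise density $p_i(\cdot\mid z_{bB+1})$.

By stepwise coupling, the joint law of the pairs $(g_{k,i},\zeta_k)$ is within $C\eta B^2$ of a frozen stream with $\mu=h_i$ and independent drift. Likewise, it is within $CB(\eta B+|h_i|)$ of a frozen stream with $\mu=0$ and independent drift. The variable $W_i$ is a function of these pairs and the initial state. Since the state is good, $Z\gamma^T$ decays faster than every power of $K$.

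The first comparison, with Lemmas C.1 and C.2(a), gives
$$\langle h,\mathbb E_bW\rangle\ge cBH(h)-C\eta B^3\|h\|.$$
The second, with Lemma C.2(b), gives
$$\mathbb E_b\|W\|^2\le CB+CB^3\|h\|.$$
Splitting the coordinates at $|h_i|=B^{-3}$ shows that $\|h\|\le dB^{-3}+2B^3H(h)$. Hence
$$\eta^2B^3\|h\|=o(\eta B)\big(\eta+H(h)\big).\tag{11}$$
Substituting these estimates into (10) proves (8).

For Gaussian noise, (7) sharpens the second comparison to
$$\mathbb E_b\|W\|^2=B(d\,\Gamma+q/\eta_0^2)+O(1+B^3\|h\|).$$
If $|h_i|\le R$, (6) sharpens the first to $\mathbb E_bW_i=BD(h_i)+O_R(\eta B^3)$. If $|h_i|>R$, both $h_i\mathbb E_bW_i$ and $Bh_iD(h_i)$ are at most $UBh_i^2/R$ in absolute value. Now (10), (11) and $H(h)\le\|h\|^2$ give (9). ∎

### C.3 Proof of Theorem 4.2

For block quantities $X_b$, write $\mathcal A[X]=\eta B\sum_{b<N}\mathbb EX_b$. We have $F(z_{s_0})=\Delta+o(1)$ and $\eta^2BN\to\eta_0^2$. Summing (8) gives
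$$\mathcal A[H(\bar h)]\le C,\qquad \max_{b\le N}\mathbb EF(z_{s_b})\le C .$$
Since $F(z)\le2F(z')+L\|z-z'\|^2$, it follows that $\mathbb EF(z_k)\le C$ for all $k\le K$.

The function $H$ grows only linearly, so we repeat the argument with $F^2$. Along every path,
$$|F(z_{s_b})-\bar F_b|+|\delta_b|\le C\eta B(\|\bar h_b\|+\eta B),$$
and therefore
$$F(z_{s_{b+1}})^2-F(z_{s_b})^2\le2\bar F_b\delta_b+C\eta^2B^2\big(\|\bar h_b\|^2+\eta^2B^2\big).$$
The weight $\bar F_b$ is known after $bB$ steps. Applying (8) and summing gives
$$c\,\mathcal A[\bar FH(\bar h)]\le\Delta^2+C\eta\,\mathcal A[\bar F]+C\eta B\,\mathcal A[\|\bar h\|^2]+o(1).\tag{12}$$

Here $\eta\mathcal A[\bar F]\le C$. Moreover,
$$\|\bar h_b\|^2\le(1+\|\bar h_b\|)H(\bar h_b)\le C(1+\bar F_b)H(\bar h_b).$$
Thus $\mathcal A[\|\bar h\|^2]\le C+C\eta B\,\mathcal A[\|\bar h\|^2]$. All terms are finite and $\eta B\to0$, so
$$\mathcal A[\|\bar h\|^2]\le C.\tag{13}$$

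Each $h_k$ is within $C\eta B$ of some $\bar h_b$, and each $b$ is needed for at most $3B$ indices. Hence
$$\frac1K\sum_{k\le K}\mathbb E\|h_k\|^2\le\frac C{\eta K}+C\eta^2B^2\le\frac C{\sqrt K}.\qquad∎$$

### C.4 Proofs of Theorem 4.3 and Corollary 4.4

We first show that
$$\eta\sum_{k\le K}\mathbb E\Psi(h_k)=\mathcal A[\Psi(\bar h)]+o(1),\qquad \eta\sum_{k\le K}\mathbb E\|h_k\|^2=\mathcal A[\|\bar h\|^2]+o(1).\tag{14}$$
The at most $2B$ indices beyond $NB$ contribute $O(\eta B)$. Now let $bB<k\le(b+1)B$. Since $D$ is bounded and $C^1$ with $D(0)=0$, splitting the coordinates at $R$ gives
$$|\Psi(h_k)-\Psi(\bar h_b)|\le C_R\eta B(\|\bar h_b\|+\eta B)+C\|\bar h_b\|^2/R .$$
The same bound holds for the squared norm. By Cauchy–Schwarz and (13), $\eta B\,\mathcal A[\|\bar h\|]\le C\eta B\sqrt{\eta K}=o(1)$. Letting $K\to\infty$ and then $R\to\infty$ proves (14).

*Proof of Theorem 4.3.* Sum (9), bound the remainders using (13), and again let $K\to\infty$ before $R\to\infty$. This gives
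$$\mathcal A[\Psi(\bar h)]\le\Delta-\mathbb EF(z_{s_N})+\frac L2(d\,\Gamma\eta_0^2+q)+o(1),$$
with equality for the quadratic. The upper bound follows from (14) and $F\ge0$.

For the quadratic, it remains to show that $\mathbb EF(z_{s_N})\to0$. Here $F(z_k)=\|h_k\|^2/(2L)$, so $\sum_k\mathbb EF(z_k)\le C\sqrt K$. Among the blocks starting in the last $K^{3/4}$ steps, one therefore has $\mathbb EF(z_{s_b})\le CBK^{-1/4}=o(1)$. By (8), the remaining blocks add at most $C\eta^2K^{3/4}+o(1)=o(1)$. ∎

*Proof of Corollary 4.4.* Now $\Delta=0$ and $\bar F_b=\|\bar h_b\|^2/(2L)$. Equations (12) and (13) give $\mathcal A[\|\bar h\|^2H(\bar h)]\to0$. Hence $\mathcal A[\|\bar h\|^2\mathbf 1_{\|\bar h\|>\delta}]\to0$ for each $\delta>0$. Since $S$ is bounded and continuous,
$$\mathcal A[\Psi(\bar h)]=S(0)\,\mathcal A[\|\bar h\|^2]+o(1).$$
Theorem 4.3 and (14) give the stated limit, and minimizing over $\eta_0$ gives $L\sqrt{qd\,\Gamma}/S(0)$.

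For SGD,
$$\mathbb E\|z_{k+1}\|^2=(1-\eta L)^2\,\mathbb E\|z_k\|^2+\eta^2d\sigma^2+q/K .$$
Its limit is therefore $\frac L2(q/\eta_0+d\sigma^2\eta_0)$, with minimum $L\sigma\sqrt{qd}$. Lemma C.4 gives the strict comparison. ∎

### C.5 Proof of Proposition 4.5

Let $f'(x)=\max\{-\frac12,\min\{x,\frac12\}\}$ with $f(0)=0$, and start at $x_1=0$. Let the noise be $1-b_k/\delta$, where the $b_k$ are i.i.d. Bernoulli$(\delta)$. With $\bar\beta=\max\{\beta_1,\sqrt{\beta_2}\}$, put $Y_k=\delta^{-1}\sum_{0\le j<k}\bar\beta^jb_{k-j}$. Then
$$\mathbb P(Y_k\ge\tfrac12)\le\sqrt2\,\mathbb E\sqrt{Y_k}\le C\sqrt\delta,$$
with $C$ depending only on $\bar\beta$.

If $Y_k<\frac12$, then $g_k\ge\frac12$, $m_k\ge(1-\beta_1)(\frac12-Y_k)>0$, and $\sqrt{\hat v_k}\le\frac32+Y_k\le2$. On this event $u_k\ge1/(4+2\varepsilon)$. Since $|u_k|\le U$ always, a small fixed $\delta$ gives $\mathbb Eu_k\ge c>0$ for all $k$ and $\eta$.

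It follows that $\mathbb Ex_{k+1}\le-c\eta k$, while $x_{k+1}\ge-U\eta k$. Hence $\mathbb P(x_{k+1}\le-c\eta k/2)\ge c/(2U)$. Once $c\eta k\ge1$, we get $\mathbb Ef'(x_{k+1})^2\ge c/(8U)$. When $\eta K\to\infty$, this covers all but a vanishing fraction of the steps. ∎
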